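# A Short Proof of the Transfer Learning Rate for Low-rank Plus Sparse Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning uses related data sets to sharpen the estimate of a target model. Ma and Safikhani (2025) stated an error bound for a transfer estimator in vector autoregressive (VAR) models with low-rank plus sparse transition matrices. We give a short, self-contained analysis of the same estimator. Each of its two lasso stages is a proximal map, and such a map nearly commutes with translation by a sparse matrix. This reduces the error bound to a triangle inequality, with no cone conditions. The bound as printed is false: it omits an identifiability condition and a condition on covariance heterogeneity, and we give a counterexample for each. With these two conditions and a bounded number of groups, we prove the printed rate, even without its last term. Without them, we prove a corrected rate.

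## 1 INTRODUCTION

A VAR model in $p$ variables has $p^2$ coefficients, so its estimation usually relies on structure. Basu and Michailidis (2015) treat sparse transition matrices. Basu et al. (2019) treat low-rank plus sparse ones, building on Agarwal et al. (2012). Related data sets offer further help. In sparse regression, Bastani (2021) and Li et al. (2022) fit a model using auxiliary data and then correct it by a lasso on the target data. He et al. (2024) and Lim and Kolar (2026) replace the first stage by a fused fit. For several VAR models with a common low-rank part, Chen and Zhu (2026) and Fan et al. (2026) study federated estimators. Our subject is the estimator of Ma and Safikhani (2025), henceforth MS, which removes the common low-rank part and then applies the method of Li et al.

Consider $K+1$ series with transition matrices $L+S_i$, where $L$ has rank at most $r$ and each $S_i$ has at most $s$ nonzero entries. The target series has length $n_0$. The series with $\|S_i-S_0\|_1\le h$ have total length $n$, and all series together have length $N$. Put $\varepsilon=(pr+s\log p)/N$. The main result of MS, their Theorem 2, asserts that with high probability

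$$
\|\widehat S_{tran}-S_0\|_F^2\lesssim \Big(h\sqrt{\tfrac{\log p}{n_0}}\Big)\wedge h^2+(1\vee h^4)\frac{s\log p}{n}+\frac{n}{n_0}\varepsilon^2, \tag{1}
$$

provided that

$$
n\varepsilon/n_0=o(1),\qquad n_0\varepsilon=o(\log p). \tag{2}
$$

Their argument, the only one for (1) that we know of, uses six lemmas, two propositions and a preliminary theorem. It tracks $\ell_1$ and Frobenius errors through both lasso stages, with a case distinction in each.

**As printed, (1) is false.** Their Lemma 5 contains an additive term $\varepsilon$ that is lost in the proof of their Lemma 6. Their argument also assumes that the bias from pooling has $\ell_1$ norm $O(h)$, which does not follow from the hypotheses. Section 4 turns each gap into a counterexample. We therefore prove (1) with the missing conditions made explicit, together with a general bound that needs neither.

The simplification has two sources. First, the hypotheses of MS force every Gram matrix to be uniformly positive definite, so cones are unnecessary. Second, we compare the pooled estimator with $S_0+V$, where $V$ is the pooled lasso run on the contrasts $S_i-S_0$ alone. The matrix $V$ is small in $\ell_1$, and subtracting two optimality conditions shows that the remainder is small in Frobenius norm. No $\ell_1$ error bound is needed for either stage.

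We have not seen these two steps elsewhere, but the other ingredients are known. Splitting the pooled parameter into a sparse part and a part small in $\ell_1$ is due to Li et al. (2022). Lemma 2(i) is the basic inequality for the lasso (Bühlmann and van de Geer, 2011). Lemma 2(ii) adapts the nonexpansiveness of proximal maps (Moreau, 1965), which Bellec and Tsybakov (2016) and van de Geer and Wainwright (2015) use for penalized least squares. Our treatment of the low-rank step and our first counterexample follow Agarwal et al. (2012). The concentration argument follows Basu and Michailidis (2015).

Our contributions are thus (i) a short proof of the rate (1) without its last term, (ii) a corrected rate when the missing conditions fail, and (iii) examples showing that neither condition can be dropped.

Section 2 describes the model, and Section 3 states the algorithm and the theorems. Section 4 gives the counterexamples, and Section 5 discusses the scope of the results. Proofs are in the Appendix, and no result of MS is used.

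**Notation**: For a matrix $A$, the entrywise norms are $\|A\|_1$ and $\|A\|_\infty$, and $\|A\|_0$ counts nonzero entries. The operator, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. We write $\langle A,B\rangle=\operatorname{tr}(A'B)$ and, for $G\succeq0$, $\|A\|_G^2=\langle A,GA\rangle$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one. The symbol $\lesssim$ hides factors that depend only on the constants in the assumptions and tuning parameters.

## 2 MODEL FORMULATION

We observe $K+1$ independent, centered, stationary Gaussian series

$$
X^{(i)}_t=(L+S_i)'X^{(i)}_{t-1}+\epsilon^{(i)}_t,\qquad 1\le t\le n_i,\quad 0\le i\le K.
$$

The innovation $\epsilon_t^{(i)}\sim N(0,\Sigma_i)$ is independent of the past. As in MS, the spectral densities are uniformly bounded: $\kappa^{-1}I\preceq2\pi f_i(\omega)\preceq\kappa I$ for a constant $\kappa$. The parameters satisfy $\operatorname{rank}L\le r$, $\|L\|_\infty\le\theta$ and $\|S_i\|_0\le s$, with $r,s\ge1$.

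Stacking time points as rows gives $\mathcal Y_i=\mathcal X_i(L+S_i)+\mathcal E_i$. Put

$$
N=\sum_i n_i,\quad w_i=\frac{n_i}N,\quad \Gamma_i=\operatorname{Cov}(X_t^{(i)}),\quad G_i=\frac{\mathcal X_i'\mathcal X_i}{n_i},\quad Z_i=\frac{\mathcal X_i'\mathcal E_i}{n_i}.
$$

The informative set $\mathcal A\subseteq\{1,\dots,K\}$ is given, and $\|S_i-S_0\|_1\le h$ for $i\in\mathcal A$. Let $\mathcal A_0=\mathcal A\cup\{0\}$ and $n=\sum_{i\in\mathcal A_0}n_i$. The pooled quantities are

$$
G=\sum_{i\in\mathcal A_0}\frac{n_i}nG_i,\qquad \Gamma=\sum_{i\in\mathcal A_0}\frac{n_i}n\Gamma_i,\qquad \bar S=\Gamma^{-1}\sum_{i\in\mathcal A_0}\frac{n_i}n\Gamma_iS_i,
$$

$$
Z=\frac1n\sum_{i\in\mathcal A_0}\mathcal X_i'\big(\mathcal E_i+\mathcal X_i(S_i-\bar S)\big).
$$

The definition of $\bar S$ makes $\mathbb EZ=0$. Finally, let

$$
\bar h=\|\bar S-S_0\|_1,\qquad \gamma=\max_j\sum_k|\Gamma_{jk}|.
$$

If the $\Gamma_i$ coincide, then $\bar h\le h$. In general, $\bar h/h$ plays the role of the heterogeneity constant $C_\Sigma$ of Li et al. (2022).

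## 3 ESTIMATION PROCEDURE AND THEORETICAL RESULT

The estimator of MS first fits $L$ from all groups and then fits $S_0$ from the informative ones.

> **Algorithm 1** (Ma and Safikhani, 2025).
>
> **Step 1.** Let $(\widehat L,\widehat S_0,\dots,\widehat S_K)$ minimize, subject to $\|M\|_\infty\le\theta$,
> $$\frac1N\sum_{i=0}^K\|\mathcal Y_i-\mathcal X_i(M+M_i)\|_F^2+\lambda\|M\|_*+\mu\sum_{i=0}^K\sqrt{w_i}\,\|M_i\|_1 .$$
>
> **Step 2.** Compute
> $$\tilde S\in\arg\min_S\ \frac1{2n}\sum_{i\in\mathcal A_0}\|\mathcal Y_i-\mathcal X_i(\widehat L+S)\|_F^2+\lambda_\beta\|S\|_1,$$
> $$\tilde\delta\in\arg\min_\delta\ \frac1{2n_0}\|\mathcal Y_0-\mathcal X_0(\widehat L+\tilde S+\delta)\|_F^2+\lambda_\delta\|\delta\|_1 .$$
>
> **Output.** $\widehat S_{tran}=\tilde S+\tilde\delta$.

We have corrected misprints in their display to agree with their text and proofs. Step 1 is a minimization with weights $\sqrt{w_i}$, the pooled sum includes the target, and the correction is added. The tuning is theirs:

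$$
\lambda=c_1\sqrt{\tfrac pN},\quad \mu=c_1\sqrt{\tfrac{\log p}N}+\theta,\quad \lambda_\beta=c_2(1\vee h^2)\sqrt{\tfrac{\log p}n},\quad \lambda_\delta=c_3\sqrt{\tfrac{\log p}{n_0}} .
$$

Here $c_1\ge2\phi$ and $c_2,c_3\ge4\phi$ are constants, and $\phi=\phi(\kappa)$ is given by Proposition 1 in the Appendix.

### 3.1 Step 1: The Low-rank Component

We use two conditions.

- **(A1) Restricted Strong Convexity.** There are a constant $\alpha>0$ and a tolerance $\tau=O(\log p/\max_in_i)$ such that, with high probability, for all $i$ and $\Delta$,
$$\frac1{2n_i}\|\mathcal X_i\Delta\|_F^2\ge\alpha\|\Delta\|_F^2-\tau\|\Delta\|_1^2 .$$
- **(G) Growth Condition.** $n_0\varepsilon=o(\log p)$ and $K=O(p/\log^2p)$.

Condition (A1) is the second half of the condition of that name in MS, which their Theorem 2 inherits from their Theorem 1. Decreasing $\alpha$ preserves it, so we assume $\alpha\le1/4$. The first part of (G) comes from (2). MS state no bound on $K$ in these theorems, but the last step in the proof of their Theorem 1 absorbs a factor $K+1$ into the constant. Their argument therefore concerns bounded $K$.

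**Theorem 1.** *Under (A1) and (G), with high probability,*

$$
\|\widehat L-L\|_F^2+\sum_{i=0}^Kw_i\|\widehat S_i-S_i\|_F^2\lesssim\rho,\qquad \rho:=\frac{rp}N+(K+1)\,s\Big(\frac{\log p}N+\theta^2\Big).
$$

**Remark 1.** If $K$ is bounded and $s\theta^2\lesssim\varepsilon$, then $\rho\asymp\varepsilon$, the rate that MS state for this step. Example 1 shows that the term $s\theta^2$ is unavoidable.

### 3.2 Step 2: Transfer of the Sparse Component

**Theorem 2.** *Assume (A1) and (G).*

*(a) With high probability,*

$$
\|\widehat S_{tran}-S_0\|_F^2\lesssim\Big(\bar h\sqrt{\tfrac{\log p}{n_0}}\Big)\wedge h^2+(1\vee h^4)\frac{s\log p}n+\rho. \tag{3}
$$

*(b) If $K$ is bounded and $\gamma\theta\le\lambda_\beta/16$, then (3) holds without the term $\rho$. If also $\bar h\lesssim h$, then with high probability*

$$
\|\widehat S_{tran}-S_0\|_F^2\lesssim\Big(h\sqrt{\tfrac{\log p}{n_0}}\Big)\wedge h^2+(1\vee h^4)\frac{s\log p}n,
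$$

*and in particular (1) holds.*

The identifiability condition $\gamma\theta\le\lambda_\beta/16$ holds whenever $\gamma\theta=O(\sqrt{\log p/n})$ and $c_2$ is large enough. Even when it fails, part (a) gives (1) if $\bar h\lesssim h$ and $\rho$ is dominated by the right side of (1).

**Remark 2.** We do not use the first condition in (2), and we do not assume conditions (A2), (B1) or (B2) of MS. Neither $h$ nor $s\log p/n_0$ has to be small. The proof also allows $1\vee h$ in place of $1\vee h^2$ in $\lambda_\beta$, which improves $1\vee h^4$ to $1\vee h^2$ in the bounds.

## 4 TWO COUNTEREXAMPLES

In both examples $K$ is bounded, every group is informative, $\theta=o(\sqrt{p/N})$ as MS require, and $n_i\ge p^2$ for all $i$. By Proposition 1, $\max_i\|G_i-\Gamma_i\|_2\to0$ in probability, and all the convexity and deviation conditions (A1), (A2), (B1), (B2) of MS hold with high probability.

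**Example 1 (identifiability).** Take $K=r=1$, $n_0=p^2$, $n=N=p^3$, $h=1/N$, $s\le p/\log p$ and $\Sigma_i=I$. Then $\varepsilon\asymp p^{-2}$, so (2) holds and the right side of (1) has order $s\log p/N$.

Let $u\in\{0,1\}^p$ have $s$ ones, and consider the two models

$$
L=\pm\theta ue_1',\qquad S_0=S_1=-L .
$$

Both produce standard white noise, while their values of $S_0$ are $2\theta\sqrt s$ apart. Under one of the two models, any given estimator of $S_0$ therefore has squared error at least $s\theta^2$ with probability at least $1/2$. The same holds for $L$.

Thus no estimator satisfies (1) when $\sqrt{\log p/N}\ll\theta\ll\sqrt{p/N}$. Here $\bar h=0$ and $\gamma=1$, so the threshold on $\theta$ in Theorem 2(b) has the correct order.

**Example 2 (heterogeneity).** He et al. (2024) point out that $C_\Sigma$ can diverge. We show that this can invalidate (1). Take $K=2$, $r=s=1$, $n_0=p^2$, $n_1=n_2=p^5$, $h=p^{-3/4}$ and $\theta=N^{-1/2}$. Then (2) holds, and the right side of (1) has order $p^{-7/4}\sqrt{\log p}$.

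With $u=(0,1,\dots,1)'/\sqrt{p-1}$, set

$$
L=S_0=0,\quad S_1=-S_2=he_1e_1',\quad \Gamma_0=I,\quad \Gamma_{1,2}=I\pm\tfrac12(e_1u'+ue_1').
$$

These covariances arise from $\Sigma_0=I$ and $\Sigma_{1,2}=\Gamma_{1,2}-h^2e_1e_1'$. We have $\Gamma=I$, so $\gamma\theta\le\lambda_\beta/16$ for large $p$. However, $\bar S=(n_1/n)\,h\,ue_1'$, so $\bar h\asymp h\sqrt p$.

Let $D=L-\widehat L$, so that $\|D\|_F\le2p\theta\lesssim p^{-3/2}$. In the notation of (7) below, $\tilde S=T(\bar S+D)$ and $T(0)=0$. Lemma 2(ii) with $A=0$ and $P=\bar S$ gives, with high probability,

$$
\|\tilde S-\bar S\|_F\lesssim\lambda_\beta\sqrt p+\|D\|_F\lesssim p^{-3/2}.
$$

Consequently,

$$
\|G_0(D-\tilde S)\|_\infty\le\|\bar S\|_\infty+\|G_0-I\|_2\|\bar S\|_F+O(p^{-3/2})\lesssim p^{-5/4}=o(\lambda_\delta).
$$

Hence $\|Z_0+G_0(D-\tilde S)\|_\infty\le\lambda_\delta$, which is the optimality condition for $\tilde\delta=0$. The squared error is then $\|\tilde S\|_F^2\asymp h^2=p^{-3/2}$, and (1) fails.

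## 5 DISCUSSION

Apart from one concentration bound and the low-rank step, the rate rests on two elementary properties of a proximal map.

Lemma 1 uses the tolerance in (A1) exactly as MS state it. It shows that, for $K=O(p/\log^2p)$, their hypotheses imply $n_0\ge p$. If (A1) is weakened to admit $n_0<p$, the same decomposition still applies. Appendix E shows that it then gives the three terms of (1) plus the lost additive term, with the prediction error of $\widehat L$ in place of $\varepsilon$. We do not bound that prediction error when $n_0<p$. We also do not treat the results of MS on selecting $\mathcal A$ or on confidence intervals.

## Appendix

Section A lists standard facts. Sections B and C prove two lemmas and one proposition, and Section D proves the theorems. Section E is an extension that the theorems do not use.

## A Prior Knowledge

For a unit vector $u$ and real numbers $a_t$,

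$$
\operatorname{Var}\Big(\sum_ta_tu'X_t^{(i)}\Big)=\int_{-\pi}^{\pi}\Big|\sum_ta_te^{\mathrm it\omega}\Big|^2u'f_i(\omega)u\,d\omega
$$

lies between $\kappa^{-1}\|a\|_2^2$ and $\kappa\|a\|_2^2$. Also $\Sigma_i\preceq\Gamma_i$, because the innovation is independent of the past. Therefore

$$
\kappa^{-1}I\preceq\Gamma_i\preceq\kappa I,\qquad \operatorname{Cov}(\mathcal X_iu),\ \operatorname{Cov}(\mathcal E_iu)\preceq\kappa I,\qquad \|\bar S-S_0\|_F\le\kappa^2h. \tag{4}
$$

The last bound follows from $\bar S-S_0=\Gamma^{-1}\sum_{i\in\mathcal A_0}(n_i/n)\Gamma_i(S_i-S_0)$.

We cite three classical results.

- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). There is a universal $C$ such that, for a standard Gaussian vector $g$, a square matrix $Q$ and $t>0$,
$$\mathbb P\big(|g'Qg-\operatorname{tr}Q|>C(\|Q\|_F\sqrt t+\|Q\|_2t)\big)\le2e^{-t}.$$
- **Nets** (Vershynin, 2018, Sections 4.2 and 4.4). There is a set $\mathcal N$ of at most $9^p$ unit vectors such that $\|H\|_2\le2\max_{u,v\in\mathcal N}|u'Hv|$ for every $p\times p$ matrix $H$.
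- **Mirsky's inequality** (Mirsky, 1960). With singular values in decreasing order, $\|A-B\|_*\ge\sum_j|\sigma_j(A)-\sigma_j(B)|$.

Apply $|x|+|y|-|x-y|\le2(|x|\wedge|y|)$ to entries, and then to singular values. With Mirsky's inequality and Cauchy–Schwarz, this gives

$$
\begin{aligned}
\|A\|_1+\|B\|_1-\|A-B\|_1&\le2\sqrt{\|A\|_0}\,\|B\|_F,\\
\|A\|_*+\|B\|_*-\|A-B\|_*&\le2\sqrt{\operatorname{rank}A}\,\|B\|_F.
\end{aligned} \tag{5}
$$

## B Useful Lemmas with Proofs

**Lemma 1.** *Assume (G). For large $p$, the inequalities in (A1) imply $G_i\succeq\alpha I$ for every $i$. In particular, $n_i\ge p$ for every $i$.*

**Proof.** We have $\max_in_i\ge N/(K+1)$ and $n_0/N\le n_0\varepsilon/p=o(\log p/p)$. Hence

$$
\tau(n_0+1)\lesssim\frac{(K+1)n_0\log p}N=o\Big(\frac{(K+1)\log^2p}p\Big)=o(1).
$$

Let $v$ have at most $n_0+1$ nonzero entries, so that $\|v\|_1^2\le(n_0+1)\|v\|_2^2$. For large $p$, (A1) with $\Delta=ve_1'$ gives $v'G_iv\ge\alpha\|v\|_2^2$ for every $i$. If $p>n_0$, any $n_0+1$ columns of $\mathcal X_0$ are linearly dependent, which contradicts this bound for $i=0$. So $p\le n_0$, and the bound applies to every $v\in\mathbb R^p$. ∎

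The next lemma is deterministic, and $G$ and $Z$ in it are arbitrary.

**Lemma 2.** *Let $G\succeq0$, $\nu>0$ and $\|Z\|_\infty\le\nu/2$. For each matrix $A$, let*

$$
T(A)\in\arg\min_S\ \tfrac12\|S-A\|_G^2+\psi(S),\qquad \psi(S)=\nu\|S\|_1-\langle Z,S\rangle .
$$

*(i) For all $A$ and $B$,*

$$
\|T(A)-A\|_G^2+\nu\|T(A)\|_1\le\|B-A\|_G^2+3\nu\|B\|_1.
$$

*In particular, the left side is at most $\|A\|_G^2\wedge3\nu\|A\|_1$.*

*(ii) For all $A$, $P$ and $D$, the matrix $W=T(A+P+D)-T(A)-P$ satisfies*

$$
\|W\|_G^2\le\langle GD,W\rangle+2\nu\sqrt{\|P\|_0}\,\|W\|_F .
$$

*In particular, if $G\succeq\alpha I$, then $\alpha\|W\|_F\le\|G\|_2\|D\|_F+2\nu\sqrt{\|P\|_0}$.*

**Proof.** (i) Compare the objective at $T(A)$ and at $B$, using $\nu\|S\|_1\le2\psi(S)\le3\nu\|S\|_1$. Then take $B=0$ and $B=A$.

(ii) Put $M_1=T(A+P+D)$ and $M_2=T(A)$. There are subgradients $U_k$ of $\|\cdot\|_1$ at $M_k$ such that

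$$
G(M_1-A-P-D)+\nu U_1=Z=G(M_2-A)+\nu U_2 .
$$

Thus $GW=GD+\nu(U_2-U_1)$. Take the inner product with $W$. Off the support of $P$ we have $W=M_1-M_2$, so $(U_2-U_1)_{jk}W_{jk}\le0$ by monotonicity of the subdifferential of $|\cdot|$. On the support of $P$, use $|(U_2-U_1)_{jk}|\le2$ and Cauchy–Schwarz. ∎

## C A Proposition with Its Proof

**Proposition 1.** *Suppose that $K\le p$ and $n_i\ge p$ for all $i$. There is a constant $\phi=\phi(\kappa)$ such that, with probability $1-O(1/p)$, the following hold for all $i$:*

$$
\|Z_i\|_\infty\le\phi\sqrt{\tfrac{\log p}{n_i}},\qquad \|Z\|_\infty\le\phi(1\vee h)\sqrt{\tfrac{\log p}n},
$$

$$
\|G_i-\Gamma_i\|_2\le\phi\sqrt{\tfrac p{n_i}},\qquad \|G-\Gamma\|_2\le\phi\sqrt{\tfrac pn},\qquad \Big\|\sum_{j=0}^Kw_jZ_j\Big\|_2\le\phi\sqrt{\tfrac pN}.
$$

**Proof.** Let $\xi,\eta\in\mathbb R^m$ be centered and jointly Gaussian, with $\operatorname{Cov}\xi\preceq a^2I$ and $\operatorname{Cov}\eta\preceq b^2I$. Write $\xi=F_1g$ and $\eta=F_2g$ with $g$ standard Gaussian. The matrix $Q=F_1'F_2$ has rank at most $m$ and $\|Q\|_2\le ab$, so $\|Q\|_F\le ab\sqrt m$. By the Hanson–Wright inequality, there is a universal $C'$ such that

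$$
\mathbb P\Big(\tfrac1m|\xi'\eta-\mathbb E\xi'\eta|>C'ab\sqrt{t/m}\Big)\le2e^{-t},\qquad 0<t\le5m. \tag{6}
$$

Let $H$ be any matrix in the statement, and let $u,v$ be unit vectors. Since $\mathbb EH=0$, we can write $u'Hv=(\xi'\eta-\mathbb E\xi'\eta)/m$ with $m\in\{n_i,n,N\}$. Here $\xi$ stacks the vectors $\mathcal X_iu$ over the groups involved. The vector $\eta$ stacks $\mathcal E_iv$ or $\mathcal X_iv$, except that for $H=Z$ it stacks $\mathcal E_iv+\mathcal X_i(S_i-\bar S)v$. By (4) and independence of the groups, $a,b\lesssim1$, except that $b\lesssim1\vee h$ for $H=Z$.

For the entrywise bounds, apply (6) with $t=4\log p$ to all pairs of coordinate vectors. For the operator bounds, apply it with $t=5p$ to all pairs in $\mathcal N$. The total failure probability is at most $2(K+3)(p^{-2}+81^pe^{-5p})=O(1/p)$. ∎

## D Proof of Theorems

By Lemma 1, Proposition 1 applies for large $p$. We work on the event where both conclusions hold, and everything below is deterministic. On this event the eigenvalues of each $G_i$, and hence of $G$, lie in $[\alpha,\kappa+\phi]$. Put $D=L-\widehat L$.

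### D.1 Proof of Theorem 1

Let $D_i=S_i-\widehat S_i$ and $q=\|D\|_F^2+\sum_iw_i\|D_i\|_F^2$. Comparing the objective of Step 1 at its minimizer and at the true parameters gives

$$
\begin{aligned}
\sum_iw_i\|D+D_i\|_{G_i}^2\le{}&-2\sum_iw_i\langle Z_i,D+D_i\rangle+\lambda(\|L\|_*-\|L-D\|_*)\\
&+\mu\sum_i\sqrt{w_i}\,(\|S_i\|_1-\|S_i-D_i\|_1).
\end{aligned}
$$

Since $G_i\succeq\alpha I$ and $\|D\|_\infty\le2\theta$, the left side is at least $\alpha q-4\alpha\theta\sum_iw_i\|D_i\|_1$. Proposition 1 and $\alpha\le1/4$ give

$$
2\Big\|\sum_iw_iZ_i\Big\|_2\le\lambda,\qquad 2w_i\|Z_i\|_\infty+4\alpha\theta w_i\le\mu\sqrt{w_i}.
$$

By duality of norms, (5) and Cauchy–Schwarz,

$$
\begin{aligned}
\alpha q&\le\lambda(\|L\|_*+\|D\|_*-\|L-D\|_*)+\mu\sum_i\sqrt{w_i}\,(\|S_i\|_1+\|D_i\|_1-\|S_i-D_i\|_1)\\
&\le2\lambda\sqrt r\,\|D\|_F+2\mu\sqrt s\sum_i\sqrt{w_i}\,\|D_i\|_F\\
&\le2\sqrt{r\lambda^2+(K+1)s\mu^2}\,\sqrt q .
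\end{aligned}
$$

Hence $q\lesssim\rho$. ∎

### D.2 Proof of Theorem 2

**(a)** Proposition 1 gives $\|Z\|_\infty\le\lambda_\beta/4$ and $\|Z_0\|_\infty\le\lambda_\delta/4$. Let $T$ and $T_0$ be the maps of Lemma 2 for $(G,Z,\lambda_\beta)$ and $(G_0,Z_0,\lambda_\delta)$. The residuals in Step 2 are

$$
\mathcal X_i(\bar S+D-S)+\big[\mathcal E_i+\mathcal X_i(S_i-\bar S)\big]\qquad\text{and}\qquad \mathcal X_0(S_0-\tilde S+D-\delta)+\mathcal E_0.
$$

Expanding the squares shows that

$$
\tilde S=T(\bar S+D),\qquad \tilde\delta=T_0(S_0-\tilde S+D). \tag{7}
$$

Put $V=T(\bar S-S_0)$ and $W=\tilde S-S_0-V$. Apply both parts of Lemma 2 with $A=\bar S-S_0$ and $P=S_0$. Together with (4), they give

$$
\|V\|_1\le3\bar h,\qquad \|V\|_F\lesssim h,\qquad \|W\|_F\lesssim\lambda_\beta\sqrt s+\|D\|_F .
$$

By (7),

$$
\widehat S_{tran}-S_0=W+\big[T_0(-V)+V\big]+\big[T_0(-V+D-W)-T_0(-V)\big].
$$

By Lemma 2(i), the first bracket has squared Frobenius norm $\lesssim\lambda_\delta\|V\|_1\wedge\|V\|_F^2$. By Lemma 2(ii) with $P=0$, the second has Frobenius norm $\lesssim\|D-W\|_F$. The triangle inequality gives

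$$
\|\widehat S_{tran}-S_0\|_F^2\lesssim(\lambda_\delta\bar h)\wedge h^2+s\lambda_\beta^2+\|D\|_F^2, \tag{8}
$$

and Theorem 1 yields (3).

**(b)** Since $\gamma\ge\Gamma_{11}\ge1/\kappa$, we have $\theta\lesssim\lambda_\beta$. As $K$ is bounded, Theorem 1 gives $\|D\|_F^2\lesssim\varepsilon+s\lambda_\beta^2$. If $\varepsilon\le s\lambda_\beta^2$, the claim follows from (8).

Otherwise, $\|D\|_F^2\lesssim\varepsilon=o(\log p/n_0)$. Using $\|D\|_\infty\le2\theta$ and $p\le n_0$, we obtain

$$
\|G_0D\|_\infty\lesssim\|D\|_F=o(\lambda_\delta),\qquad \|GD\|_\infty\le2\gamma\theta+\|G-\Gamma\|_2\|D\|_F\le\frac{\lambda_\beta}8+o(\lambda_\beta).
$$

For large $p$, therefore, $\|Z+GD\|_\infty\le\lambda_\beta/2$ and $\|Z_0+G_0D\|_\infty\le\lambda_\delta/2$. Replacing $(Z,Z_0,D)$ by $(Z+GD,\,Z_0+G_0D,\,0)$ changes the two objectives in (7) only by additive constants. The derivation of (8) applies to the new triple and gives (8) without its last term. ∎

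## E Additional Result for Short Target Series

In this section we drop (A1) and (G), and $\widehat L$ may be any estimator. We assume instead a two-sided restricted eigenvalue condition, of the type (B1) in MS, which allows $n_0<p$.

**Proposition 2.** *Suppose that $\|Z\|_\infty\le\lambda_\beta/2$, $\|Z_0\|_\infty\le\lambda_\delta/2$, $\bar h\lesssim h$ and $s\log p=o(n_0)$. Suppose also that, for constants $\alpha,C>0$, for $H\in\{G,G_0\}$ and for all $\Delta$,*

$$
\alpha\|\Delta\|_F^2-C\lambda_\delta^2\|\Delta\|_1^2\le\|\Delta\|_H^2\le C\|\Delta\|_F^2+C\lambda_\delta^2\|\Delta\|_1^2 . \tag{9}
$$

*Put $e=\|\widehat L-L\|_G^2+\|\widehat L-L\|_{G_0}^2$ and*

$$
R=(\lambda_\delta h)\wedge h^2+s\lambda_\beta^2+\frac n{n_0}e^2+e .
$$

*If $R=O(1)$, then $\|\widehat S_{tran}-S_0\|_F^2\lesssim R$ for large $p$.*

**Proof.** Define $D$, $V$ and $W$ as in Section D. Lemma 2 holds for any choice of minimizers, and it gives $\|V\|_1\le3\bar h$.

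Let $\psi$ be the penalty defining $T$, and let $J$ be the support of $S_0$. Comparing $\tilde S$ with $\bar S$ gives $\psi(\tilde S)\le\psi(\bar S)+e/2$. The function $\psi$ is additive over disjoint supports and is $(3\lambda_\beta/2)$-Lipschitz in $\ell_1$. Since $\tilde S=S_0+W_{J^c}+(W_J+V)$,

$$
\tfrac12\lambda_\beta\|W_{J^c}\|_1-\tfrac32\lambda_\beta(\|W_J\|_1+3\bar h)\le\psi(\tilde S)-\psi(S_0)\le\tfrac32\lambda_\beta\bar h+\tfrac12e .
$$

Thus $\|W\|_1\le4\sqrt s\|W\|_F+12\bar h+e/\lambda_\beta$.

Next, $\lambda_\delta^2h^2\lesssim R$, because $\lambda_\delta$ and $R$ are bounded and either $h^2\le R$ or $\lambda_\delta h\le R$. Since $s\lambda_\delta^2=o(1)$ and $\lambda_\delta^2/\lambda_\beta^2\lesssim n/n_0$, it follows that

$$
\lambda_\delta^2\|W\|_1^2\le o(1)\|W\|_F^2+O(R).
$$

Lemma 2(ii) gives $\|W\|_G^2\le e+4\lambda_\beta\sqrt s\|W\|_F$. The lower bound in (9) now yields $\|W\|_F^2\lesssim R$, and the upper bound yields $\|W\|_{G_0}^2\lesssim R$.

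It remains to bound $F=\tilde\delta+V$, because $\widehat S_{tran}-S_0=W+F$. Lemma 2(i) for $T_0$, with $A=-V+D-W$ and $B=-V$, gives

$$
\|F\|_{G_0}^2+\lambda_\delta\|F\|_1\lesssim R+\lambda_\delta h .
$$

If $\lambda_\delta h\le R$, then (9) gives $\|F\|_F^2\lesssim R+R^2\lesssim R$. Otherwise $h^2\le R$, and $\|F\|_F^2\le\|F\|_1^2\lesssim h^2\le R$. ∎
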